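\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\rm F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Corr}{\mathsf{Corr}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\np}[1]{\|#1\|_{\pi}}
\allowdisplaybreaks

\title{Two Computational Barriers for\\ Learning Mixtures of Low-Rank Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $K$ weakly correlated $n\times n$ matrices of rank $r$ from unlabeled, noiseless Gaussian measurements. About $Krn$ measurements identify the matrices. We show that low-degree polynomials need $K^2rn+K^4r^2$, up to logarithmic factors, and we give a polynomial-time algorithm that attains this bound whatever the condition numbers and norms of the matrices. The first term comes from finding the joint column and row spaces, and we determine its leading constant. The second persists when these spaces are known. The lower bounds apply to every function of the unknown matrices at once, and they are proved by integration by parts on the orthogonal group.
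\end{abstract}

\section{Introduction}

In \emph{mixed matrix sensing}, one seeks matrices $M_1,\dots,M_K\in\R^{n_1\times n_2}$ of rank at most $r$ from the measurements
\begin{equation}\label{eq:model}
y_i=\ip{A_i}{M_k}\qquad\text{for } i\in\Omega_k,\quad 1\le k\le K.
\end{equation}
The $A_i$ have i.i.d.\ standard Gaussian entries, and the partition $\{\Omega_k\}$ of $\{1,\dots,N\}$ is hidden. Put $n=\max\{n_1,n_2\}$.

Chen, Ma, Poor and Chen \cite{CMPC20} solved this problem when the $M_k$ have weakly correlated column and row spaces. Their algorithm estimates the joint subspaces, solves a small mixed linear regression inside them, and refines the result locally. Up to logarithms, it uses
\begin{equation}\label{eq:old}
K^3r^2\kappa^2\Gamma^2\max\{K^2\Gamma^4,r\kappa^2\}\,n\;+\;K^8r^2\Gamma^{12}\max\{K^2,r\kappa^2\}
\end{equation}
samples, where $\kappa$ is the largest condition number and $\Gamma$ is the largest ratio of Frobenius norms. The second term is the cost of the small regression. They left open the correct dependence on $K$, $r$ and $\kappa$.

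The unknowns have about $Krn$ degrees of freedom. One might therefore hope to reduce the first term of \eqref{eq:old} to $Krn$, and to remove the second by using the low-rank structure in the middle stage as well. We show that both hopes meet computational barriers, and we locate the barriers.

\subsection{Main contributions}

All results hold under the assumptions of \cite{CMPC20}, and $K$ and $r$ may grow with $n$.
\begin{itemize}
\item \emph{A sharp threshold for the subspaces.} Suppose $Kr$ is polylogarithmically smaller than $n$. With $(1-\delta)K^2rn$ samples, no low-degree polynomial estimates any function of the $M_k$ appreciably better than its prior mean does. With $(1+\delta)K^2rn$ samples, a spectral method has constant correlation with $\sum_kM_k$.
\item \emph{A second barrier for separating the components.} Low-degree polynomials need about $K^4r^2$ samples even if the joint subspaces and $\sum_kM_k$ are given. This term dominates once $K^2r>n$.
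\item \emph{A matching algorithm.} Exact recovery is possible in polynomial time from $O(K^2rn\log K+K^4r^2\log^2K)$ samples, with no dependence on $\kappa$ or $\Gamma$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Samples, up to logarithms & $r=1$, $K=n$\\
\midrule
\cite{CMPC20}, with $\kappa=\Gamma=1$ & $(K^5r^2+K^3r^3)n+K^{10}r^2+K^8r^3$ & $n^{10}$\\
Polynomial time (Theorem \ref{thm:alg}) & $K^2rn+K^4r^2$ & $n^4$\\
Low-degree lower bound (Corollary \ref{cor:main}) & $K^2rn+K^4r^2$ & $n^4$\\
Unlimited computation (Proposition \ref{prop:ident}) & $Krn$ & $n^2$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds are unconditional statements about a restricted class of estimators. They are evidence for hardness against all efficient algorithms, and not a proof of it.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\F$, and $|T|$ is the Euclidean norm of a vector or tensor $T$. The map $\mathcal P_r$ returns a best rank-$r$ approximation, and $\Pi_\Sc$ is the orthogonal projection onto a subspace $\Sc$. The letters $c,C$ denote positive constants that may change from line to line. They are universal in the lower bounds. For the algorithm they may depend on the constants in Assumption \ref{asp}(a).

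\section{Algorithm}\label{sec:alg}

We keep the three-stage plan of \cite{CMPC20} and change each stage. The samples are assigned independently and uniformly to six batches, numbered $0,\dots,5$, and $\avg_j$ denotes an average over batch $j$. The three stages are run once for each guess $s>0$ of the norm of a component. We describe them for $s=1$; in general, divide the $y_i$ by $s$ and multiply the output by $s$.

All statistics use trigonometric weights. For a standard Gaussian matrix $A$,
\begin{equation}\label{eq:stein}
\E\cos\ip AW=e^{-\|W\|_\F^2/2},\qquad \E\big[\sin\ip AW\,A\big]=e^{-\|W\|_\F^2/2}\,W.
\end{equation}
Components much larger than $s$ are thus suppressed, which removes the dependence on $\Gamma$.

\subsection{Stage 1: subspace estimation}

Form $Y=\avg_1[\sin(y_i)A_i]$. Let $P$ and $Q$ project onto its top $\min\{Kr,n_1,n_2\}$ left and right singular vectors. Set $\Sc_1=\{PZQ:Z\in\R^{n_1\times n_2}\}$.

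\subsection{Stage 2: initialization by random slices}

\paragraph{Procedure.} For a subspace $\Sc$ of matrices and weights $\omega_i$, define a symmetric operator on $\Sc$ by
\[
\Hs_j(\omega;\Sc)=\avg_j\big[\omega_i\,({\rm Id}_\Sc-\Pi_\Sc A_i\otimes\Pi_\Sc A_i)\big].
\]
Let $\Sc_2$ be the top $K$-dimensional eigenspace of $\Hs_2(\cos y_i;\Sc_1)$. Draw $J=n^C$ points $x$ uniformly from the unit sphere of $\Sc_2$. For each, compute a top unit eigenvector $z$ of
\[
\Hs_3\big(\sin(y_i)\sin\ip{A_i}x;\ \Sc_2\cap x^\perp\big),
\]
and output $\mathcal P_r(x)$, $\mathcal P_r(z)$ and $\mathcal P_r(-z)$.

\paragraph{Rationale.} With inverse-polynomial probability, $x$ correlates much more with one given component than with the others. That component then dominates the operator.

\subsection{Stage 3: local refinement by mean shift}

\paragraph{Procedure.} Start from each output $X_0$ of Stage 2, and put $\tau_t=2^{-t}c_0/\sqrt{\log K}$ for a small constant $c_0$. For $0\le t<T=\lceil C\log N\rceil$, compute the residuals $e_i=y_i-\ip{A_i}{X_t}$ and update
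\begin{equation}\label{eq:shift}
X_{t+1}=\mathcal P_r\Big(X_t+\tau_t\,\frac{\avg_4[\sin(e_i/\tau_t)A_i]}{\avg_4[\cos(e_i/\tau_t)]}\Big).
\end{equation}

\paragraph{Rationale.} By \eqref{eq:stein}, the population update is the average of the $M_k$ with weights proportional to $|\Omega_k|\exp(-\|M_k-X_t\|_\F^2/2\tau_t^2)$. It therefore moves to the nearest component.

\subsection{The full algorithm}

\begin{enumerate}
\item Run the three stages with $s=|y_i|$ for every $i$ in batch $0$. Collect the nonzero outputs $X_T$, discarding any run that divides by zero.
\item Keep a candidate $X$ if $|y_i-\ip{A_i}X|\le4N2^{-T}\|X\|_\F$ for some $i$ in batch $5$.
\item Select a maximal set of kept candidates in which every pair satisfies $\|X-X'\|_\F>\frac12\max\{\|X\|_\F,\|X'\|_\F\}$.
\item Assign each of the $N$ samples to the selected candidate with the smallest absolute residual. For each resulting class, output the matrix of least nuclear norm that fits its samples.
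\end{enumerate}

\section{Main results}

\subsection{Models and assumptions}

Let $M_k=U_k\Sigma_kV_k^\top$ be the compact SVD of $M_k\ne0$. The following assumption is implied by those of \cite[Section 3.1]{CMPC20}.

\begin{assumption}\label{asp}
(a) $|\Omega_k|\asymp N/K$ for all $k$. (b) $\|U_k^\top U_l\|_\F\le\frac1{2K}$ and $\|V_k^\top V_l\|_\F\le\frac1{2K}$ for all $k\ne l$.
\end{assumption}

\paragraph{Hard instances.} For the lower bounds, take $n_1=n_2=n$ and $R=Kr\le n$. The labels are i.i.d.\ uniform on $[K]$, so (a) holds with high probability once $N\gg K\log K$. Split $[R]$ into blocks $I_1,\dots,I_K$ of size $r$. For an orthogonal matrix $U$, let $U_k$ consist of the columns indexed by $I_k$.
\begin{itemize}
\item \emph{Prior I.} $U,V$ are independent and Haar distributed on $SO(n)$, and $M_k=U_kV_k^\top/\sqrt r$.
\item \emph{Prior II.} $U$ is Haar distributed on $SO(R)$, and $M_k=U_kU_k^\top/\sqrt r$, padded with zeros to size $n\times n$.
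\end{itemize}
Both priors have $\kappa=\Gamma=1$ and exactly orthogonal column and row spaces. Under Prior II, the joint subspaces and $\sum_kM_k$ are deterministic.

\paragraph{Low-degree estimators.} A \emph{degree-$D$ estimator} is a polynomial $f$ of total degree at most $D$ in the entries of $A_1,\dots,A_N$, whose coefficients are arbitrary measurable functions of $y=(y_i)_{i\le N}$. Throughout, $D\ge1$. Following \cite{SW22}, we measure the fraction of variance that such estimators explain:
\[
\Corr^2_{\le D}=\sup_{x}\ \sup_{f}\ \Big(1-\frac{\E(f-x)^2}{\Var(x)}\Big).
\]
Here $x$ ranges over \emph{all} real functions of $(M_1,\dots,M_K)$ with finite positive variance. Examples are the entries of $\sum_kM_k$ under Prior I and of $\sum_kM_k\otimes M_k$ under either prior. These do not depend on the ordering of the components, so any exact recovery algorithm computes them.

\subsection{Theoretical guarantees}

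\paragraph{Lower bounds.}

\begin{thm}[Finding the subspaces]\label{thm:I}
Consider Prior I and $0<\delta<1$. If $N\le(1-\delta)K^2rn$ and $Kr\,D^6\log^4n\le c\,\delta^4n$, then
\[
\Corr^2_{\le D}\le C\,(Kr/n)^{1/4}.
\]
\end{thm}

\begin{thm}[Separating the components]\label{thm:II}
Consider Prior II. If $K\ge CD^3\log n$, then
\[
\Corr^2_{\le D}\le CD^{10}\log^2n\cdot\frac N{K^4r^2}+\frac1n .
\]
\end{thm}

\begin{cor}\label{cor:main}
Let $n\to\infty$ with $Kr\le n$ and $1\le N\le(K^2rn+K^4r^2)/(D\log n)^{88}$. Then $\Corr_{\le D}^2\to0$ under Prior I or Prior II, with some rank $r'\le r$.
\end{cor}

Two comments are in order.
\begin{itemize}
\item Polylogarithmic degree is the usual proxy for polynomial time \cite{Wei25}. The bounds remain informative up to degree $n^{c}$. We have not optimized the exponents of $D$ and $\log n$.
\item The bounds also hold if independent noise is added to $y$, since averaging an estimator over the noise preserves its degree and does not increase its error.
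\end{itemize}

\paragraph{Upper bounds.} The constant $1$ in Theorem \ref{thm:I} is exactly where the spectral method of \cite{CMPC20} starts to work. Let $\bar U,\bar V$ be the first $R$ columns of $U,V$.

\begin{prop}\label{prop:bbp}
Consider Prior I with $Kr=o(n)$ and $N/(K^2rn)\to\omega^2>1$. Let $\hat U,\hat V$ contain the top $R$ singular vector pairs of $\sum_iy_iA_i$. With probability $1-o(1)$,
\[
\tfrac1R\ip{\hat U\hat V^\top}{\bar U\bar V^\top}\ge(1-1/\omega)^2-o(1).
\]
\end{prop}

\begin{thm}[Exact recovery]\label{thm:alg}
Let $K\ge2$, suppose Assumption \ref{asp} holds, and let
\begin{equation}\label{eq:N}
N\ge C\big(K^2rn\log K+K^4r^2\log^2K\big).
\end{equation}
With probability $1-O(1/n)$, the algorithm of Section \ref{sec:alg} returns $\{\Omega_k\}$ and $\{M_k\}$ exactly, up to permutation. It uses $N^{O(1)}$ real operations, trigonometric evaluations and matrix decompositions, and $K$ nuclear-norm minimizations.
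\end{thm}

For comparison, a standard dimension count gives the statistical limit.

\begin{prop}\label{prop:ident}
Let $q=(n_1+n_2)r+1$ and suppose $|\Omega_k|\ge q$ for all $k$. Almost surely, the $M_k$ are the only matrices of rank at most $r$ that fit at least $q$ of the samples.
\end{prop}

\section{Prior work}

\paragraph{Mixed linear regression and matrix sensing.} We know of no earlier computational lower bound for \eqref{eq:model} with many weakly correlated components, nor of an earlier improvement on the dependence of \eqref{eq:old} on $K$. For $K=1$, order $nr$ samples suffice \cite{CP11}. Without rank constraints, tensor methods are polynomial in $K$ for well-conditioned regressors \cite{YCS16}. Cao, Qi and Wang \cite{CQW26} recently removed the conditioning assumption, at the cost of a large polynomial in $K$ and the ambient dimension.

Our algorithm combines known devices. Fourier moments appear in \cite{CLS20}. Bounded weights, and the use of a residual to guess the scale, appear in \cite{CQW26}. Random contractions are standard in tensor decomposition \cite{MSS16}, and the rank projection in \eqref{eq:shift} is that of \cite{JMD10}.

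\paragraph{Computational gaps in mixtures.} Gaps are known for two-component sparse regression \cite{BB20,AV23} and two-component low-rank Gaussian mixtures \cite{LX22}. There the difficulty comes from a sign symmetry, which Assumption \ref{asp}(b) excludes. A statistical query bound that is quadratic in the inverse inlier fraction is known for noiseless regression with oblivious contamination \cite{DGKLP25}.

The closest analogues of our bounds concern clustering Gaussian mixtures. Even, Giraud and Verzelen \cite{EGV25} obtain a barrier of order $K^2$ times the dimension, up to logarithms. Carpentier and Verzelen \cite{CV26} obtain a barrier of order $K^4$ from orthogonal centers whose second moment is isotropic. Prior II uses the same principle of making the first informative moment constant. Both works rely on additive Gaussian noise and have vector-valued centers.

\paragraph{Low-degree estimation.} The framework is due to Schramm and Wein \cite{SW22}, and Lemma \ref{lem:bessel} is a variant of their first step. Sohn and Wein \cite{SW25} obtained sharp thresholds, including the spectral threshold of the spiked Wigner model; see also \cite{CGGV25,FS26}. These methods use cumulants, dual certificates or almost orthonormal bases. Li and Zadik \cite{LZ26} relate such certificates to Poincar\'e inequalities.

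Our model has no additive noise, and the columns of our priors are dependent. We handle both features with a recursion between projections of the derivatives of the estimator. It rests on the classical integration by parts (Schwinger--Dyson) identity for Haar measure.

\section{Analysis}\label{sec:analysis}

\subsection{Lower bounds}

\paragraph{Setup.} Let $\theta\sim\pi$ be the Haar parameter, and let $M_k=M_k(\theta)$ be any smooth matrices of unit Frobenius norm. Then $y\sim\mathcal N(0,I_N)$ is independent of $\theta$ and of the labels $k_i$. Given all three, we may write
\begin{equation}\label{eq:rep}
A_i=y_iM_{k_i}+G_i-\ip{G_i}{M_{k_i}}M_{k_i},
\end{equation}
with independent standard Gaussian matrices $G_i$. Fix $y$ with $\max_i|y_i|\le B:=\sqrt{10\log n}$, and fix a polynomial $f$ of degree at most $D$. Define
\[
F_j(\theta)=\frac1{\sqrt{j!}}\,\E[\nabla^jf\mid\theta,y],\qquad \np{F}^2=\E_\theta|F(\theta)|^2,\qquad \Ec=\sum_{j\le D}\np{F_j}^2 .
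\]
The tensor $F_j$ is symmetric in its $j$ \emph{slots}. Each slot carries a sample index, a row index and a column index. We call the $2j$ row and column indices \emph{legs}. Brackets $F_j[\,\cdots]$ denote contraction of the last slots, and $\Var F=\np{F-\E_\theta F}^2$.

By \eqref{eq:rep}, the data contain pure noise only in directions orthogonal to the $M_k$. That noise gives the following bound.

\begin{lem}\label{lem:bessel}
Let $\Pi_\theta$ project one slot onto $\R^N\otimes{\rm span}\{M_k\}$. Then
\[
\E[f^2\mid y]\ge\Ec-\sum_{j\ge1}j\,\np{\Pi_\theta F_j}^2 .
\]
\end{lem}

The main work is to show that the derivatives of $f$ cannot point along the hidden directions, so that the last sum is small. Under Prior I, let $S$ be a set of legs. Define $F_{j,S}$ by applying $\bar U^\top$ to the row legs in $S$ and $\bar V^\top$ to the column legs in $S$, and put
\[
b_m^2=\sum_{j\le D}\ \sum_{|S|=m}\np{F_{j,S}}^2 .
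\]
Thus $b_0^2=\Ec$, and $b_m=0$ unless $0\le m\le2D$.

\begin{prop}\label{prop:I}
Assume the hypotheses of Theorem \ref{thm:I}. Put $\rho=R/n$, and suppose that $\lambda:=|y|^2/(K^2rn)\le1-\delta/2$. Then $b_m\le\rho^{m/8}b_0$ for all $m$, and $\Var F_0\le32\rho^{1/4}\Ec$.
\end{prop}

For Prior II we use the centered, unit-norm $R\times R$ matrices
\begin{equation}\label{eq:centered}
\tilde M_k=\gamma\,(U_kU_k^\top-I_R/K),\qquad\gamma=\big(r(1-1/K)\big)^{-1/2}.
\end{equation}

\begin{prop}\label{prop:II}
Consider the model with matrices $\tilde M_k$, and let $f$ depend only on the traceless parts of the $A_i$. Put $\eta=N/(K^2R^2)$. If $K\ge CB^2D^3$ and $B^4D^{10}\eta\le c$, then $\Var F_j\le CB^4D^8\eta\,\Ec$ for all $j$.
\end{prop}

These three results are proved in Appendix \ref{app:lower}.

\paragraph{Putting pieces together: proof of Theorems \ref{thm:I} and \ref{thm:II}.} Call $y$ \emph{good} if $\Var F_0\le\nu\,\E[f^2\mid y]$ for every $f$. For good $y$ and centered $x=x(\theta)$, Cauchy--Schwarz gives $\E[fx\mid y]^2\le\nu\,\E[f^2\mid y]\Var(x)$. Hence $\E[(f-x)^2\mid y]\ge(1-\nu)\Var(x)$, and
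\begin{equation}\label{eq:corr}
\Corr^2_{\le D}\le\nu+\Pr(y\text{ is not good}).
\end{equation}
We may assume $N\le n^4$ in both theorems. Then $\max_i|y_i|\le B$ fails with probability at most $1/n$.

\emph{Prior I.} By Chebyshev's inequality, $\lambda>1-\delta/2$ has probability at most $8/(\delta^2n)\le C\rho^{1/4}$. The projection $\Pi_\theta$ is dominated by $\bar U\bar U^\top$ acting on the row leg. So Proposition \ref{prop:I} gives $\sum_jj\np{\Pi_\theta F_j}^2\le b_1^2\le\Ec/2$. By Lemma \ref{lem:bessel}, we can take $\nu=64\rho^{1/4}$ in \eqref{eq:corr}.

\emph{Prior II.} We may assume $B^4D^{10}\eta\le c$, since the claim is trivial otherwise. Let $A_i'$ be the top-left $R\times R$ block of $A_i$, and let $A_i^0$ be its traceless part. Put
\[
\tilde y_i=\ip{A_i'}{\tilde M_{k_i}}=\gamma\big(\sqrt r\,y_i-\Tr(A_i')/K\big).
\]
The traces $\Tr(A_i')$ and the entries outside the blocks are independent of $(\theta,A^0,\tilde y)$. Condition on them. Then $f$ becomes a polynomial of degree at most $D$ in $A^0$ whose coefficients depend on $\tilde y$. This is the setting of Proposition \ref{prop:II}.

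The $\tilde M_k$ span a space of dimension $K-1$ inside the traceless symmetric matrices, on which $SO(R)$ acts irreducibly. By Schur's lemma,
\[
\|\E_\theta\Pi_\theta\|=\frac{K-1}{R(R+1)/2-1}\le\frac2K .
\]
Splitting $F_j$ into its mean and its fluctuation gives $\np{\Pi_\theta F_j}^2\le2\Var F_j+\frac4K\np{F_j}^2$. Therefore
\[
\sum_jj\np{\Pi_\theta F_j}^2\le\big(CB^4D^{10}\eta+4D/K\big)\Ec\le\Ec/2 .
\]
By Lemma \ref{lem:bessel}, we can take $\nu=CB^4D^8\eta$ in \eqref{eq:corr}. \qed

\paragraph{Proof of Corollary \ref{cor:main}.} Put $L=(D\log n)^{11}$. There are three cases.
\begin{itemize}
\item If $K\ge L$ and $K^2r\ge n$, then $N\le2K^4r^2/L^8$, and Theorem \ref{thm:II} applies.
\item If $K\ge L$ and $K^2r<n$, then $Kr\le n/L$ and $N\le2K^2rn/L^8$. Theorem \ref{thm:I} applies with $\delta=1/2$.
\item If $K<L$, then $1\le N\le2rn/L^5$, so $L^2\le n$ for large $n$. The rank $r'=\lceil r/L\rceil$ satisfies $Kr'\le2n/L$ and $N\le2r'n/L^4$. Theorem \ref{thm:I} applies with rank $r'$. \qed
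\end{itemize}

\subsection{The algorithm}

Condition on the split into batches. With probability $1-CKe^{-cN/K}$, every batch has size of order $N$ and contains each component in proportion $p_k\asymp1/K$. The $p_k$ may differ between batches.

Put $\delta=c_1/\sqrt{\log K}$, where $c_1$ is a sufficiently small constant depending on $c_0$. Fix a component, say $M_1$. With probability $1-e^{-c\delta N/K}$, some guess $s$ from batch $0$ satisfies $\|M_1\|_\F/s\in[1-\delta,1]$. Fix this guess and rescale so that $s=1$. The next three results assume the hypotheses of Theorem \ref{thm:alg} and are proved in Appendix \ref{app:alg}.

\begin{prop}[Stage 1]\label{prop:s1}
With probability $1-2e^{-n}$, we have $\|M_1-\Pi_{\Sc_1}M_1\|_\F\le2\delta$.
\end{prop}

\begin{prop}[Stage 2]\label{prop:s2}
Given the conclusion of Proposition \ref{prop:s1}, with probability $1-Ce^{-\sqrt n}$ some output $X_0$ of Stage 2 satisfies $\|X_0-M_1\|_\F\le C\delta\le\tau_0$.
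\end{prop}

\begin{prop}[Stage 3]\label{prop:s3}
With probability $1-CTe^{-cN/K^2}$, every $X_0$ of rank at most $r$ with $\|X_0-M_1\|_\F\le\tau_0$ leads to $\|X_T-M_1\|_\F\le\tau_T$.
\end{prop}

\paragraph{Putting pieces together: proof of Theorem \ref{thm:alg}.} Assumption \ref{asp}(b) implies $K\le n$ and
\begin{equation}\label{eq:sep}
|\ip{M_k}{M_l}|\le\frac{\|M_k\|_\F\|M_l\|_\F}{4K^2},\qquad\|M_k-M_l\|_\F\ge0.99\max\{\|M_k\|_\F,\|M_l\|_\F\}\qquad(k\ne l).
\end{equation}
Also $N/K^2\ge\max\{n,N/n^2\}\ge N^{1/3}$. So with probability $1-O(1/n)$, the list contains, for each $k$, a matrix $X$ with $\|X-M_k\|_\F\le2^{1-T}\|X\|_\F$. The list has at most $3NJ$ members and is independent of batch $5$. These $K$ good candidates pass Step 2 of the full algorithm with probability $1-O(1/n)$.

Now consider a candidate with $\|X-M_k\|_\F>N^{-10}\|X\|_\F$ for all $k$. By Gaussian anti-concentration, it passes with probability at most $4N^{12}2^{-T}$. If the constant in $T$ is large, then with probability $1-1/N$ no such candidate passes. By \eqref{eq:sep}, Step 3 selects exactly one matrix per component, with relative error at most $2N^{-10}$.

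With probability $1-O(1/N)$, all $i\in\Omega_k$ and $l\ne k$ satisfy $\|A_i\|_\F\le2N$ and $|\ip{A_i}{M_k-M_l}|\ge N^{-3}\|M_k-M_l\|_\F$. By \eqref{eq:sep}, Step 4 then labels every sample correctly. Since $|\Omega_k|\ge Cnr$, Fact \ref{fact:rip} shows that it returns $M_k$. \qed

\section{Discussion}\label{sec:disc}

Within the low-degree framework, the sample size \eqref{eq:old} can be lowered to $K^2rn+K^4r^2$ and no further, up to logarithms. Both terms of \eqref{eq:old} thus reflect real obstacles, while $\kappa$ and $\Gamma$ do not. The second term dominates only for $K^2r>n$, where Assumption \ref{asp}(b) asks for more orthogonality than independent random subspaces have.

Several questions remain. Low-degree predictions can fail \cite{BHJK25}, notably against lattice methods in noiseless problems \cite{ZSWB22}, so a reduction from a standard hard problem would be valuable. Our algorithm is not itself a low-degree polynomial, its running time is a large polynomial, and we analyzed it only without noise. Finally, we do not know whether the factor $\log K$ in \eqref{eq:N} is needed for exact recovery.

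\appendix

\section{Proofs for the lower bounds}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:bessel}}

Given $(\theta,y)$, the components of the $A_i$ orthogonal to ${\rm span}\{M_k\}$ are standard Gaussian and independent of the remaining components. Average $f$ over the remaining components and expand the result in Hermite polynomials. Jensen's inequality and Parseval's identity give
\[
\E[f^2\mid\theta,y]\ge\sum_j|(I-\Pi_\theta)^{\otimes j}F_j|^2 .
\]
The projection $I-(I-\Pi_\theta)^{\otimes j}$ is at most the sum of the $j$ single-slot projections. The claim follows from the symmetry of $F_j$. \qed

\subsection{Two differentiation formulas}

The first formula turns a derivative in $\theta$ into derivatives of $f$. Put
\[
\varphi_i(s)=(y_i-s)e^{y_is-s^2/2},\qquad\ell_i(s_1,\dots,s_K)=\frac1K\sum_ke^{y_is_k-s_k^2/2}.
\]
Expand
\[
\frac{\varphi_i(s_k)}{\ell_i}=\sum_{q\ge0}\sum_{l\in[K]^q}c_{i,k,l}\,s_{l_1}\cdots s_{l_q},
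\]
with coefficients symmetric in $l$. The constant term is $y_i$.

\begin{lem}\label{lem:deriv}
For every smooth vector field $X$ on the parameter space,
\begin{equation}\label{eq:deriv}
XF_j=\frac1K\sum_{q\ge0}\sqrt{\frac{(j+q+1)!}{j!}}\ \sum_{i,k}\sum_{l\in[K]^q}c_{i,k,l}\,F_{j+q+1}\big[e_i\otimes XM_k,\ e_i\otimes M_{l_1},\dots,e_i\otimes M_{l_q}\big].
\end{equation}
For each $k$ and $q$, we have $\sum_{l\in[K]^q}\max_i|c_{i,k,l}|\le(4B)^{q+1}$. The same bound holds for the coefficients of $(\varphi_i(s_k)-y_i)/\ell_i$, all of whose monomials contain $s_k$.
\end{lem}

\begin{proof}
By \eqref{eq:rep}, the moment generating function of $(A_i)_{i\le N}$ given $(\theta,y)$ is
\[
\Lambda_\theta(t)=e^{|t|^2/2}\prod_i\ell_i\big(\ip{t_i}{M_1},\dots,\ip{t_i}{M_K}\big).
\]
For a polynomial $g$, Taylor's formula gives $\E[g\mid\theta,y]=(\Lambda_\theta(\nabla)g)(0)$. As formal power series, $X\Lambda_\theta=\Lambda_\theta\cdot X\log\Lambda_\theta$. Hence $X\,\E[g\mid\theta,y]=\E[(X\log\Lambda_\theta)(\nabla)g\mid\theta,y]$, where
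\[
X\log\Lambda_\theta(t)=\frac1K\sum_{i,k}\ip{t_i}{XM_k}\,\frac{\varphi_i(\ip{t_i}{M_k})}{\ell_i}.
\]
Taking $g=\nabla^jf$ proves \eqref{eq:deriv}. For all $i$, both series are dominated coefficientwise by
\[
\frac{(B+s_k)\,e^{Bs_k+s_k^2/2}}{2-\frac1K\sum_le^{Bs_l+s_l^2/2}}.
\]
When every $s_l$ equals $1/(4B)$, the exponentials are at most $4/3$, so this majorant is at most $4B$. The coefficient bound follows.
\end{proof}

Only terms with $j+q+1\le D$ are nonzero in \eqref{eq:deriv}. The square root is therefore at most $D^{(q+1)/2}$.

For the second formula, let $(u_1,\dots,u_d)$ be Haar on $SO(d)$, possibly together with other independent parameters. Let $X_{ab}$ generate the rotation with $X_{ab}u_a=u_b$ and $X_{ab}u_b=-u_a$, fixing the other columns. Invariance of Haar measure gives $\E X_{ab}g=0$ for smooth $g$. The operator $-\sum_{a<b}X_{ab}^2$ has eigenvalues $\sum_i\lambda_i(\lambda_i+d-2i)$, indexed by highest weights, and the smallest nonzero one is $d-1$. This is the Poincar\'e inequality
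\begin{equation}\label{eq:poinc}
\Var F\le\frac1{d-1}\sum_{a<b}\np{X_{ab}F}^2 .
\end{equation}
It extends to $SO(d)\times SO(d)$ by summing over both factors.

Let $I\subset[d]$, and let $U_I$ have columns $(u_a)_{a\in I}$. Let $W(\theta)$ be a smooth tensor with a distinguished leg in $\R^d$, on which $u_a^\top$ and $U_I^\top$ act. For an array $Z=(Z_{ab})_{a\in I,b\notin I}$ of such tensors, put $\np Z^2=\sum_{a,b}\np{Z_{ab}}^2$ and
\[
\mathcal B(W,Z)=\sum_{a\in I,\,b\notin I}\E_\theta\big[\ip{u_a^\top W}{u_b^\top Z_{ab}}+\ip{u_b^\top W}{u_a^\top Z_{ab}}\big].
\]

\begin{lem}\label{lem:ibp}
Write $\mathcal DW=(X_{ab}W)_{a\in I,b\notin I}$. Then
\begin{align}
d\,\np{U_I^\top W}^2-|I|\,\np W^2&=\mathcal B(W,\mathcal DW),\label{eq:ibp}\\
|\mathcal B(W,Z)|&\le\np Z\big(d\,\np{U_I^\top W}^2+|I|\,\np W^2\big)^{1/2},\label{eq:cs}\\
d\,\np{U_I^\top W}^2&\le3|I|\,\np W^2+\np{\mathcal DW}^2.\label{eq:hardy}
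\end{align}
\end{lem}

\begin{proof}
The product rule gives
\[
X_{ab}\ip{u_a^\top W}{u_b^\top W}=|u_b^\top W|^2-|u_a^\top W|^2+\ip{u_a^\top W}{u_b^\top X_{ab}W}+\ip{u_b^\top W}{u_a^\top X_{ab}W}.
\]
Taking expectations and summing over $a\in I$, $b\notin I$ proves \eqref{eq:ibp}. Inequality \eqref{eq:cs} follows from Cauchy--Schwarz and $|u_a^\top Z_{ab}|^2+|u_b^\top Z_{ab}|^2\le|Z_{ab}|^2$. Combining the two with $st\le(s^2+t^2)/2$ gives \eqref{eq:hardy}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:I}}

Fix $m\ge1$. In this proof, $\sum^*$ runs over the triples $(j,S,h)$ in which $S$ is a set of $m$ legs of $F_j$ and $h\in S$. For each triple put $W=F_{j,S\setminus h}$, with distinguished leg $h$. Then
\begin{equation}\label{eq:count}
{\textstyle\sum^*}\np{F_{j,S}}^2=mb_m^2,\qquad{\textstyle\sum^*}\np W^2\le2Db_{m-1}^2 .
\end{equation}
We apply \eqref{eq:ibp} with $I=[R]$, rotating $U$ if $h$ is a row leg and $V$ if it is a column leg. The two cases are symmetric, so we describe the first.

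For $a\le R<b$ we have $X_{ab}M_k=r^{-1/2}u_bv_a^\top1\{a\in I_k\}$ and $X_{ab}\bar U^\top=e_au_b^\top$. Hence
\[
X_{ab}W=Y_{ab}+Z^{(0)}_{ab}+\sum_{q\ge1}Z^{(q)}_{ab}.
\]
Here $Z^{(0)}$ comes from differentiating the factors $\bar U^\top$, and $Z^{(q)}$ comes from the $q$-th term of \eqref{eq:deriv}. The term with $q=0$ is
\[
Y_{ab}=\sqrt{\lambda n(j+1)}\;F_{j+1,S\setminus h}[\hat y\otimes u_b\otimes v_a],\qquad\hat y=y/|y|.
\]
Let $h^\circ$ be the leg of slot $j+1$ that is contracted with $v_a$.

\paragraph{Step 1: the main term.} The first half of $\mathcal B(W,Y)$ is the expected inner product of $F_{j,S}$ with $\Theta=(\sum_{b>R}u_b^\top Y_{ab})_{a\le R}$. Put $S'=(S\setminus h)\cup\{h^\circ\}$. Let $\Tr_h$ contract leg $h$ and the row leg of slot $j+1$ against $\sum_{b>R}u_b\otimes u_b$. Then
\[
\np\Theta^2\le\lambda n(j+1)\np{\Tr_hF_{j+1,S'}}^2 .
\]
Fix $S'$ and let $h$ vary over its at most $j$ possible values. We have $\Tr_h\Tr_h^*=(n-R)\,{\rm Id}$. For $h\ne h'$, the map $\Tr_h\Tr_{h'}^*$ projects one leg and moves it to another position, so its norm is at most $1$. The block Gram operator of the maps $\Tr_h$ thus has norm at most $n-R+j-1$. Consequently
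\[
\sum_h|\Tr_hF_{j+1,S'}|^2\le(n+D)|F_{j+1,S'}|^2 .
\]
The set $S'$ has size $m$ and exactly one leg in the last slot. A set of $m$ legs meets at most $m$ slots in exactly one leg. By the symmetry of $F_{j+1}$,
\[
(j+1)\sum_{S'}\np{F_{j+1,S'}}^2\le m\sum_{|S''|=m}\np{F_{j+1,S''}}^2 .
\]
It follows that $\sum^*\np\Theta^2\le\lambda n(n+D)\,mb_m^2$. By \eqref{eq:count} and Cauchy--Schwarz, the first halves sum to at most
\begin{equation}\label{eq:main}
nm\sqrt{\lambda(1+D/n)}\;b_m^2 .
\end{equation}

\paragraph{Step 2: the other terms.} The second half of $\mathcal B(W,Y)$ is at most $\np W\np{\Theta'}$, where $\Theta'=(\sum_{a\le R}u_a^\top Y_{ab})_{b>R}$. We have
\[
\np{\Theta'}^2\le R\sum_{a,b}\np{u_a^\top Y_{ab}}^2\le RnD\np{F_{j+1,S\cup h^\circ}}^2 .
\]
Each set $S\cup h^\circ$ arises from at most $m$ triples, so $\sum^*\np{\Theta'}^2\le RnDm\,b_{m+1}^2$. By \eqref{eq:count}, the second halves sum to at most
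\begin{equation}\label{eq:second}
nm\cdot2D\sqrt\rho\;b_{m-1}b_{m+1}.
\end{equation}

Next, $\np{Z^{(0)}}^2\le mR\sum_{h'\in S\setminus h}\np{F_{j,S\setminus\{h,h'\}}}^2$. Summing over the triples gives
\begin{equation}\label{eq:Z0}
{\textstyle\sum^*}\np{Z^{(0)}}^2\le nm\,(2D)^2\rho\,b_{m-2}^2 .
\end{equation}

Finally, let $q\ge1$ and $a\in I_k$. To form $Z_{ab}^{(q)}$, we contract the legs of slot $j+1$ with $u_b\otimes v_a$. We contract the other new indices with
\[
\sum_ie_i^{\otimes(q+1)}\otimes\sum_lc_{i,k,l}\,M_{l_1}\otimes\cdots\otimes M_{l_q}.
\]
This tensor has norm at most $\sqrt N(4B)^{q+1}$, and its $2q$ legs lie in the ranges of $\bar U$ and $\bar V$. Let $S^+$ be the union of $S'$ and these $2q$ legs, so that $|S^+|=m+2q$. Since $N\le K^2rn$,
\[
\np{Z^{(q)}}^2\le n\,(16B^2D)^{q+1}\np{F_{j+q+1,S^+}}^2 .
\]
For fixed $q$, each $S^+$ arises from at most $D$ triples. Hence
\begin{equation}\label{eq:Zq}
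{\textstyle\sum^*}\np{Z^{(q)}}^2\le nD\,(16B^2D)^{q+1}b_{m+2q}^2 .
\end{equation}

\paragraph{Step 3: closing the recursion.} Sum \eqref{eq:ibp} over the triples, and use \eqref{eq:cs} for the $Z$ terms. Inserting \eqref{eq:count}--\eqref{eq:Zq} and dividing by $nm$, we obtain
\begin{align*}
b_m^2\le{}&\sqrt{\lambda(1+D/n)}\,b_m^2+2D\rho\,b_{m-1}^2+2D\sqrt\rho\,b_{m-1}b_{m+1}\\
&+\big(b_m+\sqrt{2D\rho}\,b_{m-1}\big)\Big(2D\sqrt\rho\,b_{m-2}+\sqrt D\sum_{q\ge1}(4B\sqrt D)^{q+1}b_{m+2q}\Big).
\end{align*}
Put $\epsilon=\rho^{1/8}$ and $\beta=\max_{m\ge0}b_m/\epsilon^m$. By hypothesis, $B^2D^{3/2}\rho^{1/4}\le10c^{1/4}\delta$. Suppose that $\beta>0$ and that the maximum is attained at some $m\ge1$. Dividing the recursion by $\beta^2\epsilon^{2m}$ gives
\[
1\le\sqrt{(1-\delta/2)(1+D/n)}+CB^2D^{3/2}\rho^{1/4}.
\]
This is false when $c$ is small. Hence $\beta=b_0$, which is the first claim.

\paragraph{Step 4: the variance.} For $a\le R$ and any $b\le n$, let $G_{ab}$ be the right side of \eqref{eq:deriv} with $j=0$ and with $XM_k$ replaced by $r^{-1/2}u_bv_a^\top1\{a\in I_k\}$. For $a>R$, set $G_{ab}=0$. Then $X_{ab}F_0=G_{ab}-G_{ba}$ for all $a<b$. As in Step 2,
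\[
\Big(\sum_{a,b}\np{G_{ab}}^2\Big)^{1/2}\le\sqrt n\Big(b_1+\sum_{q\ge1}(4B\sqrt D)^{q+1}b_{1+2q}\Big)\le2\sqrt n\,\epsilon\,b_0 .
\]
The same bound holds for rotations of $V$. By \eqref{eq:poinc}, $\Var F_0\le16n\epsilon^2\Ec/(n-1)\le32\rho^{1/4}\Ec$. \qed

\subsection{Proof of Proposition \ref{prop:II}}

A \emph{coloring} $\chi$ assigns colors in $[K]$ to some legs of $F_j$. Let $U_\chi^\top$ apply $U_k^\top$ to every leg of color $k$, and let $m_k$ be the number of such legs. Define
\[
w(\chi)=\sum_k\lceil m_k/2\rceil ,
\]
and let $w_k(\chi)$ be the same sum with $m_k$ increased by one. Put $\epsilon=6D/\sqrt K$. By hypothesis, $4B\sqrt{2D}\,\epsilon\le1/2$. We claim that
\begin{equation}\label{eq:claim}
\np{U_\chi^\top F_j}\le\epsilon^{w(\chi)}\sqrt\Ec\qquad\text{for all }j\text{ and }\chi .
\end{equation}
The proof is by downward induction on $j$ and, for each $j$, by induction on the number of colored legs. The claim is trivial if $j>D$ or if no leg is colored.

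\paragraph{Step 1: derivatives of $F_j$.} Assume \eqref{eq:claim} for all orders above $j$. We show that for every $\chi$ and $k$,
\begin{equation}\label{eq:grad}
\Big(\sum_{a\in I_k,\,b\notin I_k}\np{U_\chi^\top X_{ab}F_j}^2\Big)^{1/2}\le CB^2D^3\sqrt{\eta R}\;\epsilon^{w_k(\chi)}\sqrt\Ec .
\end{equation}
Let $a\in I_k$ and $b\in I_l$ with $l\ne k$, and put $S_{ab}=u_au_b^\top+u_bu_a^\top$. Then $X_{ab}\tilde M_k=\gamma S_{ab}=-X_{ab}\tilde M_l$, and the other components do not move. So the series that enters \eqref{eq:deriv} is
\[
\frac{\varphi_i(s_k)-y_i}{\ell_i}-\frac{\varphi_i(s_l)-y_i}{\ell_i}.
\]
In particular, the term with $q=0$ cancels.

Every slot of every $F_j$ is traceless. Contracting a slot with $\tilde M_{k'}$ therefore means coloring both of its legs $k'$ and then contracting with $\gamma I_r$, which has norm at most $\sqrt2$. Coloring two new legs alike raises $w$ by exactly one. The contraction of the sample indices costs a factor $\sqrt N$ times the largest coefficient.

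Consider a monomial of degree $q\ge1$ in the first series. Its coefficients do not depend on $(a,b)$. For each of the two terms of $S_{ab}$, the sum of squares over $(a,b)$ is bounded by coloring one leg of the first new slot with $k$. The resulting coloring has weight $w_k(\chi)+q$.

For the second series, fix $l$ and sum squares over $a\in I_k$, $b\in I_l$. This colors the legs of the first new slot with $k$ and $l$. The weight is $w_k(\chi)+q+1$ if $m_l$ is even, and $w_k(\chi)+q$ if $m_l$ is odd. At most $2D$ colors have odd $m_l$. Summing squares over $l$ thus costs a factor of at most $(K\epsilon^2+2D)^{1/2}\le7D$.

By the induction hypothesis and Lemma \ref{lem:deriv}, the left side of \eqref{eq:grad} is at most
\[
\frac{2\gamma\sqrt N}K\,(1+7D)\sum_{q\ge1}(4B\sqrt D)^{q+1}(\sqrt2\,\epsilon)^q\;\epsilon^{w_k(\chi)}\sqrt\Ec .
\]
The series is at most $CB^2D\epsilon$, and $\gamma\sqrt N\epsilon/K\le CD\sqrt{\eta R}$. This proves \eqref{eq:grad}.

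\paragraph{Step 2: the induction step.} Let $h$ be a leg of color $k$ in $\chi$, and obtain $\chi'$ by uncoloring it. Then $w_k(\chi')=w(\chi)=:w$ and $w(\chi')\ge w-1$. Apply \eqref{eq:hardy} with $d=R$, $I=I_k$ and $W=U_{\chi'}^\top F_j$:
\[
\np{U_\chi^\top F_j}\le\sqrt{3/K}\,\np W+R^{-1/2}\np{\mathcal DW}.
\]
In $\mathcal DW$, the derivative falls either on $F_j$ or on the factor at one of at most $2D-1$ colored legs $h'$. There are two cases for $h'$.
\begin{itemize}
\item If $h'$ has color $k$, then $X_{ab}U_k^\top=e_au_b^\top$. The resulting array has norm at most $\sqrt r\,\np{U_{\chi''}^\top F_j}$, where $\chi''$ is $\chi'$ with $h'$ uncolored.
\item If $h'$ has color $l\ne k$, then $X_{ab}U_l^\top=-e_bu_a^\top1\{b\in I_l\}$. The same bound holds, where now $\chi''$ is $\chi'$ with $h'$ recolored $k$.
\end{itemize}
In both cases $\chi''$ has fewer colored legs than $\chi$, and $w(\chi'')\ge w-1$. The induction hypothesis and \eqref{eq:grad} give
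\[
\np{U_\chi^\top F_j}\le\Big(\frac{\sqrt3+2D-1}{\sqrt K}\,\epsilon^{w-1}+CB^2D^3\sqrt\eta\,\epsilon^w\Big)\sqrt\Ec .
\]
Each of the two terms in parentheses is at most $\epsilon^w/2$. This proves \eqref{eq:claim}.

\paragraph{Step 3: the variance.} Rotations within a block do not change $F_j$. Apply \eqref{eq:grad} to the empty coloring, for which $w_k=1$, and sum over $k$. By \eqref{eq:poinc},
\[
\Var F_j\le\frac K{R-1}\cdot CB^4D^6\,\eta R\,\epsilon^2\,\Ec\le CB^4D^8\eta\,\Ec .\qquad\qed
\]

\section{Proofs for the upper bounds}\label{app:alg}

We use two standard facts. The first follows from a $1/4$-net and the Hoeffding and Bernstein inequalities \cite[Chapters 2 and 4]{Ver18}.

\begin{fact}\label{fact:conc}
Let $(\omega_i,A_i)_{i\le m}$ be independent pairs, with $|\omega_i|\le1$ and $A_i$ standard Gaussian. With probability $1-2e^{-n}$, the average of $\omega_iA_i$ is within $C\sqrt{n/m}$ of its mean in spectral norm. If $\Sc$ is fixed and $m\ge\dim\Sc+\sqrt n$, then with probability $1-2e^{-\sqrt n}$, the operator $\Hs(\omega;\Sc)$ is within $C\sqrt{(\dim\Sc+\sqrt n)/m}$ of its mean in operator norm.
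\end{fact}

\begin{fact}[{\cite[Lemma 3.1, Theorem 2.3]{CP11}, \cite[Theorem 3.3]{RFP10}}]\label{fact:rip}
The matrices of rank at most $2r$ in the unit Frobenius ball have an $\varepsilon$-net of size $(C/\varepsilon)^{Cnr}$. If $m\ge Cnr$, then with probability $1-Ce^{-cm}$,
\[
0.99\|Z\|_\F^2\le\frac1m\sum_{i\le m}\ip{A_i}Z^2\le1.01\|Z\|_\F^2\qquad\text{for all $Z$ of rank at most }5r.
\]
On this event, nuclear-norm minimization recovers every matrix of rank at most $r$ from its $m$ measurements.
\end{fact}

Write $a_k=\|M_k\|_\F$ and $w_k=p_ke^{-a_k^2/2}$. Recall that $a_1\in[1-\delta,1]$, so $w_1\asymp1/K$.

\subsection{Proof of Proposition \ref{prop:s1}}

By \eqref{eq:stein}, $\E Y=\sum_kw_kM_k$, which has rank at most $Kr$. Fact \ref{fact:conc} gives $\Delta:=\|Y-\E Y\|\le C\sqrt{n/N}$. By Weyl's inequality, $\|(I-P)\E Y\|\le2\Delta$.

Let $\mathbf V=[V_1,\dots,V_K]$. Assumption \ref{asp}(b) gives $\|\mathbf V^\top\mathbf V-I\|\le1/2$. So the first block $\tilde V_1$ of $\mathbf V(\mathbf V^\top\mathbf V)^{-1}$ has Frobenius norm at most $\sqrt{2r}$, and $(\E Y)\tilde V_1V_1^\top=w_1M_1$. Therefore
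\[
\|(I-P)M_1\|_\F\le2\Delta\sqrt{2r}/w_1\le CK\sqrt{rn/N}\le\delta .
\]
The same argument bounds $\|M_1(I-Q)\|_\F$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:s2}}

\paragraph{Step 1: reducing to dimension $K$.} Put $\beta_k=\Pi_{\Sc_1}M_k$. Gaussian integration by parts gives
\[
\E\,\Hs_2(\cos y_i;\Sc_1)=\sum_kw_k\,\beta_k\otimes\beta_k .
\]
This operator is positive semidefinite and has rank at most $K$. By Fact \ref{fact:conc} and \eqref{eq:N}, the deviation from it is at most
\[
\Delta_2=C\sqrt{(K^2r^2+\sqrt n)/N}\le w_1\delta^2/2 .
\]
By Weyl's inequality, the compression of the mean to $\Sc_1\cap\Sc_2^\perp$ has norm at most $2\Delta_2$. Hence $\|\beta_1-\Pi_{\Sc_2}\beta_1\|_\F\le\delta$, and $\|M_1-\Pi_{\Sc_2}M_1\|_\F\le3\delta$. Let $\hat b$ be the unit vector along $\Pi_{\Sc_2}M_1$, so that $\|\hat b-M_1\|_\F\le7\delta$.

We choose a large constant $C_0$ first, then $c_1$, and then a large constant $K_0$. If $K<K_0$, each draw $x$ lies within $\delta$ of $\hat b$ with probability bounded below by a constant. Then $\mathcal P_r(x)$ is within $16\delta$ of $M_1$, and we are done. So assume $K\ge K_0$.

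\paragraph{Step 2: a good draw.} Write $x=g/|g|$, where $g=g_1\hat b+g^\perp$ is standard Gaussian on $\Sc_2$. With probability at least $K^{-C}$, all of the following hold:
\[
g_1/\sqrt{\log K}\in[C_0,2C_0],\qquad|g|^2\in[K/4,4K],\qquad|\ip{g^\perp}{M_k}|\le2a_k\sqrt{\log K}\ \text{ for all }k .
\]
Indeed, the condition on $g_1$ has probability $K^{-O(C_0^2)}$, and given it the other two hold with probability at least $1/2$. So with probability $1-e^{-n}$, one of the $J$ draws has these properties. Fix the first such draw; it is independent of batch $3$.

Put $t=\ip x{M_1}$. Then $t\asymp C_0\sqrt{\log K/K}$, and $t\le\delta$. By \eqref{eq:sep}, $|\ip{\hat b}{M_k}|\le(7\delta+K^{-2})a_k$ for $k\ne1$. Hence
\[
|\ip x{M_k}|\le\zeta\,t\,a_k\quad(k\ne1),\qquad\text{where }\zeta=C\big(\delta+K^{-2}+C_0^{-1}\big).
\]
The number $\zeta$ can be made as small a constant as we wish.

\paragraph{Step 3: the top eigenvector.} Let $\xi_k$ be the projection of $M_k$ onto $\Sc_2\cap x^\perp$. Then $\|\xi_1-M_1\|_\F\le4\delta$. By \eqref{eq:stein},
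\[
\E[\sin\ip A{M_k}\sin\ip Ax]=e^{-(a_k^2+1)/2}\sinh\ip{M_k}x .
\]
Integrating by parts in directions orthogonal to $x$ gives
\[
e^{1/2}\,\E\Hs_3=\sum_kw_k\sinh\ip{M_k}x\;\xi_k\otimes\xi_k .
\]
The term $k=1$ equals $\mu\,\hat\xi\otimes\hat\xi$, where $\hat\xi=\xi_1/\|\xi_1\|_\F$ and $\mu\ge ct/K$. Call the remaining sum $E_1$. The coefficient of $(\xi_k/a_k)^{\otimes2}$ in $E_1$ has absolute value at most
\[
p_k\,a_k^2e^{-a_k^2/2}\,\zeta t\sinh a_k\le C\zeta t/K .
\]
By \eqref{eq:sep}, the Gram matrix of the $M_k/a_k$ has norm at most $2$, and
\[
\Big(\sum_{k\ne1}\ip{M_k/a_k}{\hat\xi}^2\Big)^{1/2}\le K^{-3/2}+C\delta\le C'\delta .
\]
Consequently $\|E_1\|\le C\zeta\mu$ and $\|E_1\hat\xi\|_\F\le C\delta\mu$.

We have $\delta t\ge c/\sqrt K$ and $K^3\sqrt n\le K^4+K^2n$. So Fact \ref{fact:conc} and \eqref{eq:N} bound the sampling error by $C\sqrt{(K+\sqrt n)/N}\le\delta\mu$. Altogether,
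\[
e^{1/2}\Hs_3=\mu\,\hat\xi\otimes\hat\xi+E,\qquad\|E\|\le\mu/4,\qquad\|E\hat\xi\|_\F\le C\delta\mu .
\]
All eigenvalues but the top one are at most $\mu/4$. Since $(e^{1/2}\Hs_3-\mu)\hat\xi=E\hat\xi$, the component of $\hat\xi$ orthogonal to $z$ has norm at most $C\delta$. So one of $\pm z$ is within $C\delta$ of $M_1$, and applying $\mathcal P_r$ at most doubles this error. This constant $C$ does not depend on $c_1$, so $C\delta\le\tau_0$ when $c_1$ is small. \qed

\subsection{Proof of Proposition \ref{prop:s3}}

Fix $\tau\le\tau_0$ and a small constant $\zeta>0$. Let $X$ have rank at most $r$, with $\|X-M_1\|_\F\le\tau$. Let $G$ and $g$ be the numerator and denominator in \eqref{eq:shift}. Put $d_k=\|M_k-X\|_\F/\tau$. For fixed $X$, \eqref{eq:stein} gives
\[
\E G=\sum_kp_ke^{-d_k^2/2}\,\frac{M_k-X}\tau,\qquad\E g=\sum_kp_ke^{-d_k^2/2}.
\]
By \eqref{eq:sep}, $d_k\ge\sqrt{\log K}/(2c_0)$ for $k\ne1$. If $c_0$ is small, then $\sum_{k\ne1}p_k(1+d_k)e^{-d_k^2/2}\le\zeta/K$. On the other hand, $\alpha:=p_1e^{-d_1^2/2}\asymp1/K$.

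Let $Z$ range over the matrices of rank at most $2r$ in the unit Frobenius ball. The matrix $\Delta=(X-M_1)/\tau$ lies in the same set. For fixed $(\Delta,Z)$, both $\ip GZ$ and $g$ are averages of independent variables with bounded subgaussian norm. They deviate from their means by more than $\zeta/(2K)$ with probability at most $4e^{-c\zeta^2N/K^2}$.

On the event of Fact \ref{fact:rip}, Cauchy--Schwarz shows that these averages are $C$-Lipschitz in $(\Delta,Z)$, and so are their means. Take a $c\zeta/K$-net, whose logarithmic size is $O(nr\log K)$. By \eqref{eq:N} and a union bound, with probability $1-Ce^{-cN/K^2}$ the following hold for all $X$ and $Z$:
\[
\big|\ip{G-\alpha(M_1-X)/\tau}Z\big|\le2\zeta/K,\qquad|g-\alpha|\le2\zeta/K .
\]
Hence $W=X+\tau G/g$ satisfies $|\ip{W-M_1}Z|\le C\zeta\tau\le\tau/4$ for all $Z$.

Let $X^+=\mathcal P_r(W)$. From $\|X^+-W\|_\F\le\|M_1-W\|_\F$ we get
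\[
\|X^+-M_1\|_\F^2\le2\ip{W-M_1}{X^+-M_1}\le\tfrac\tau2\|X^+-M_1\|_\F .
\]
So the error is at most $\tau/2$. A union bound over $\tau_0,\dots,\tau_{T-1}$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:bbp}}

For fixed $K$ and $r$, this is essentially the transition of \cite{BN12}. We give the usual Schur complement argument, which also covers growing rank. By \eqref{eq:rep},
\[
\sum_iy_iA_i=|y|\,G+\sum_k\nu_kM_k,\qquad\nu_k=\sum_{i\in\Omega_k}\big(y_i^2-y_i\ip{G_i}{M_k}\big),
\]
where $G$ is standard Gaussian and independent of $\theta$. Chebyshev's inequality gives $\nu_k=(1+o(1))N/K$ for all $k$ simultaneously. After division by $|y|\sqrt n$, the matrix is thus within $o(1)$ in spectral norm of $Z=\omega\bar U\bar V^\top+G/\sqrt n$.

By invariance, take $\bar U=\bar V$ to be the first $R$ coordinate vectors. Partition $\mathcal Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ so that block $1$ consists of the $2R$ signal coordinates. Fix $1<s<\omega$ and put $z=s+1/s$. The block $\mathcal Z_{22}$ has norm $2+o(1)$, and its spectral distribution tends to the semicircle law, whose Stieltjes transform at $z$ is $1/s$. It is independent of the Gaussian block $\mathcal Z_{21}$. Since $R=o(n)$, the Hanson--Wright inequality and a net of the sphere in $\R^{2R}$ give
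\[
\mathcal Z_{11}-z+\mathcal Z_{12}(z-\mathcal Z_{22})^{-1}\mathcal Z_{21}=\begin{pmatrix}-sI_R&\omega I_R\\\omega I_R&-sI_R\end{pmatrix}+o(1).
\]
This Schur complement has $R$ positive eigenvalues, so $\sigma_R(Z)>z$. Let $s\uparrow\omega$ and use $\|G\|/\sqrt n\le2+o(1)$. Each top singular pair then satisfies $\omega\,\hat u^\top\bar U\bar V^\top\hat v\ge\omega+1/\omega-2-o(1)$. Summing over the $R$ pairs proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:ident}}

Fix $q$ sample indices. Consider the semialgebraic set of tuples $(X,A_{i_1},\dots,A_{i_q})$ in which $X\notin\{M_k\}$ has rank at most $r$ and fits all $q$ samples. The matrix $X$ has at most $q-1$ degrees of freedom, and it confines each $A_i$ to a hyperplane. The set thus has dimension at most $q-1+q(n_1n_2-1)<qn_1n_2$. Its projection onto the design matrices has Lebesgue measure zero. A union over the index sets completes the proof. \qed

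\begin{thebibliography}{DGKLP25}
\small
\bibitem[AV23]{AV23} G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
\bibitem[BB20]{BB20} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
\bibitem[BHJK25]{BHJK25} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem[BN12]{BN12} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111, 2012.
\bibitem[CGGV25]{CGGV25} A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
\bibitem[CLS20]{CLS20} S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}, 2020.
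\bibitem[CMPC20]{CMPC20} Y. Chen, C. Ma, H. V. Poor and Y. Chen. Learning mixtures of low-rank models. arXiv:2009.11282.
\bibitem[CP11]{CP11} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57(4), 2011.
\bibitem[CQW26]{CQW26} Y. Cao, H. Qi and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\bibitem[CV26]{CV26} A. Carpentier and N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023. See also arXiv:2611.25163.
\bibitem[DGKLP25]{DGKLP25} I. Diakonikolas, C. Gao, D. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. \emph{NeurIPS}, 2025.
\bibitem[EGV25]{EGV25} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
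\bibitem[FS26]{FS26} D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\bibitem[JMD10]{JMD10} P. Jain, R. Meka and I. Dhillon. Guaranteed rank minimization via singular value projection. \emph{NeurIPS}, 2010.
\bibitem[LX22]{LX22} Z. Lyu and D. Xia. Optimal estimation and computational limit of low-rank Gaussian mixtures. arXiv:2201.09040.
\bibitem[LZ26]{LZ26} S. Li and I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.
\bibitem[MSS16]{MSS16} T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem[RFP10]{RFP10} B. Recht, M. Fazel and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3), 2010.
\bibitem[SW22]{SW22} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50(3), 2022.
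\bibitem[SW25]{SW25} Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wei25]{Wei25} A. Wein. Computational complexity of statistics: new insights from low-degree polynomials. Survey, 2025.
\bibitem[YCS16]{YCS16} X. Yi, C. Caramanis and S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.
\bibitem[ZSWB22]{ZSWB22} I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
\end{thebibliography}

\end{document}
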